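# NF-ULA without smooth or accurate scores: sharp thresholds under a Poincaré inequality and a moment bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** NF-ULA runs the unadjusted Langevin algorithm with the score of a normalizing flow prior. The flow is trained by maximum likelihood, which makes its score neither smooth nor accurate. We show that neither property is needed. Suppose that the true posteriors have Poincaré constant at most $C_P$ and that the drift has $r$-th moment at most $G^r$, where $2<r\le4$. Put $\kappa=C_PG^2\ge1$. From a warm start, NF-ULA reaches the true posterior to any fixed accuracy, in total variation averaged over the observation, in $O(\kappa^{r/(r-2)})$ steps. This holds once the excess training loss is below a constant times $\kappa^{-r/(r-2)}$. The constants do not depend on the dimension, and the drift need not be continuous or satisfy any monotonicity or growth condition. Both exponents are optimal for NF-ULA in the worst case, and a second moment alone gives no polynomial bound. For linear measurements with Gaussian noise, annealing from one sample of the flow removes the warm start at polynomial cost, provided the intermediate posteriors also satisfy the Poincaré inequality and the loss is polynomially small.

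## 1. Introduction

In a Bayesian imaging problem one observes a noisy version $y$ of $Ax$ and wants samples from the posterior $p(x|y)$. The prior $p$ is unknown and has to be learned. Building on plug-and-play Langevin sampling [15], Cai, Tang, Mukherjee, Li, Schönlieb and Zhang [4] fit a normalizing flow $q$ by maximum likelihood and insert $\nabla\log q$ into the unadjusted Langevin algorithm (ULA). They call the method NF-ULA.

Their convergence theory assumes a Lipschitz drift. They ask how far this can be relaxed, and why the method works for Poisson noise, where the assumption fails. In fact it can also fail for the additive ReLU couplings they use (Section 2.1). They further observe that longer training gives better and more stable chains, but the training loss does not appear in their bounds. The question behind these points is whether a small likelihood loss certifies that NF-ULA samples the *true* posterior.

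Non-asymptotic analyses of ULA usually assume a Lipschitz or Hölder gradient [6, 8, 11, 22]. Discontinuous gradients have been treated under convexity [10, 17], under semiconvexity with growth conditions [13], and by taming [18]. For Euler schemes with merely measurable drift, rates are known on a fixed time interval when the drift is bounded [2], or Lebesgue integrable and cut off [14]. Those results do not give polynomial sampling guarantees in high dimension.

Guarantees for Langevin sampling with a learned model assume that its *score* is accurate. Lee, Lu and Tan [16] need a small $L^2$ score error, smoothness and a warm start. The initialization cannot be arbitrary [5]. The closest result on posterior sampling is that of Xun, Gupta and Price [23]. They anneal the measurement noise and need a smooth, globally or locally log-concave prior and a small $L^4$ score error. A small Kullback–Leibler loss implies no bound on either score error. Stability of SDEs under drift errors that are small only in a negative Sobolev norm is known [12], but with constants that depend on the dimension and on global norms of the drift.

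### 1.1. Our contributions

Throughout, $2<r\le 4$.

1. We prove a dimension-free convergence bound for ULA that uses only a Poincaré inequality, a warm start and the $r$-th moment of the score under the target (Theorem 3.1).
2. Under such assumptions we bound the distance from NF-ULA to the true posterior in terms of the excess training loss (Theorem 3.6). In one version the moment is computed from samples of the flow, and the true prior need not have a score at all.
3. We show that, at fixed accuracy, the resulting iteration count $\kappa^{r/(r-2)}$ and loss threshold $\kappa^{-r/(r-2)}$ are optimal for NF-ULA in the worst case (Theorem 3.8).
4. For linear Gaussian measurements we remove the warm start, assuming the Poincaré inequality along an annealing path (Theorem 3.9).

To our knowledge, these are the first polynomial guarantees for unmodified ULA under a moment condition on the score, and the first in which likelihood accuracy replaces score accuracy.

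Section 2 describes the algorithms and Section 3 states the results. Section 4 checks the moment condition for coupling flows, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Mathematical background and the method

### 2.1. Normalizing flows

A flow is the law $q$ of $T(z)$, where $z\sim\mathcal N(0,I_d)$ and $T$ is invertible. In a coupling flow, $T^{-1}$ is a composition of invertible affine maps and layers

$$F_j(x)=\varphi_j(x_{<j})\,x_j+\eta_j(x_{<j}),\qquad \varphi_j>0,\quad j=1,\dots,d. \tag{2.1}$$

The population negative log-likelihood of $q$ exceeds that of $p$ by $\mathrm{KL}(p\|q)$. We call this the excess training loss.

It is stated in [4, Section 3.3] that $\nabla\log q$ is Lipschitz if the $\varphi_j$ are constant and the $\eta_j$ are Lipschitz and piecewise linear. This is not correct. For $T^{-1}(x)=(x_1,\,x_2+\max(x_1,0))$,

$$\partial_1\log q(x)=-x_1-(x_1+x_2)\mathbf 1_{\{x_1>0\}},$$

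which jumps across $x_1=0$. The sign of the jump changes with $x_2$, so $-\log q$ is not semiconvex either.

### 2.2. ULA with a flow prior

We study the iteration

$$X_{k+1}=X_k+\delta\,b_y(X_k)+\sqrt{2\delta}\,Z_{k+1},\qquad b_y=\nabla\log p(y|\cdot)+\nabla\log q, \tag{2.2}$$

where the $Z_k$ are independent standard Gaussian vectors. Gradients are defined almost everywhere, and any measurable version may be used. This is NF-ULA with prior weight $\alpha=1$ and no projection. A remark after Corollary 3.7 covers the projection term of [4].

For $y=Ax+\sigma\xi$ with $\xi$ standard Gaussian, we also consider an annealed version. The idea of adding noise to $y$ and then removing it gradually is taken from [23].

> **Algorithm 2.1 (annealed NF-ULA).** Input: $y$, $\delta$, $n$, $J$.
>
> 1. Draw a Brownian motion $W$ in the measurement space. Set $Y_t=ty+\sigma(W_t-tW_1)$ and $y_j=(J/j)\,Y_{j/J}$.
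> 2. Draw $X=T(z)$ from the flow.
> 3. For $j=1,\dots,J$, apply to $X$ $n$ steps of (2.2) with observation $y_j$ and noise variance $\sigma^2J/j$.
> 4. Return $X$.

## 3. Theoretical Analysis

### 3.1. Notations

We identify a measure with its density and write $\rho(f)=\int f\rho$. Put $\mathrm{TV}(\pi,\rho)=\sup_E|\pi(E)-\rho(E)|$ and $d_H^2(\pi,\rho)=\int(\sqrt\pi-\sqrt\rho)^2$. Then $\mathrm{TV}^2\le d_H^2\le \mathrm{KL}$.

Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ are positive and universal. In particular they do not depend on $d$.

A probability density $\rho$ satisfies $\mathrm{PI}(P,\zeta)$ if

$$\mathrm{Var}_\rho(h)\le P\,\rho(|\nabla h|^2)+\zeta$$

for all Lipschitz $h\in C^1$ with $|h|\le1$. The case $\zeta=0$ is the Poincaré inequality. For $\zeta>0$ this is a weak Poincaré inequality [20] at a single scale.

For a Markov kernel $R$, let

$$\Delta_n(R,\pi)=\sup_{0\le f\le1}\pi\big((R^nf-\pi(f))^2\big)\le 1.$$

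Split an initial density as $\mu=\min(\mu,M\pi)+(\mu-M\pi)_+$ and apply Cauchy–Schwarz to the first part. This gives, for all $M\ge1$,

$$\mathrm{TV}(\mu R^n,\pi)\le\int(\mu-M\pi)_++\sqrt{M\Delta_n(R,\pi)}. \tag{3.1}$$

### 3.2. ULA under a moment condition

**Theorem 3.1.** Let $2<r\le4$. Let $\rho$ be a positive, locally Lipschitz probability density on $\mathbb R^d$ whose score $s=\nabla\log\rho$ satisfies $\rho(|s|^r)\le G^r$. Assume $\mathrm{PI}(P,\zeta)$ with $PG^2\ge1$. Let $R$ be the ULA kernel with step $\delta$ and any measurable drift $b$, and set

$$\beta=(\delta G^2)^{r/2}+\delta\,\rho(|b-s|^2).$$

Then for all $n\ge1$,

$$\Delta_n(R,\rho)\lesssim e^{-cn\delta/P}+n\beta+\zeta .$$

*Proof.* See Appendices A.1–A.3. ∎

The usual comparison with the Langevin diffusion is not available, because the drift may change by its full size within one step. We instead construct a density that the discrete chain almost preserves:

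$$\nu=\Big|\,m(-\delta\Delta)\,\rho^{1/r}\Big|^r,\qquad m(z)=\frac{z/2}{\sinh(z/2)},$$

where $\Delta$ is the Laplacian. Corrected invariant densities are classical for smooth drifts [9, 21], where they are expansions in derivatives of $s$. Here the correction is a bounded multiplier applied to the $r$-th root of $\rho$. It can therefore be estimated in unweighted $L^r$, with no derivative of $s$ and no dependence on $d$.

### 3.3. Convergence of NF-ULA to the true posterior

Let $x\sim p$ and $y\sim p(\cdot|x)$. Write $\pi_y$ for the true posterior, $R_y$ for the kernel of (2.2), and $\mathbb E_y$ for the expectation under the true law of $y$.

**Assumption 3.2.** The functions $q$ and $x\mapsto p(y|x)$ are positive and locally Lipschitz, and $\mathrm{KL}(p\|q)\le\varepsilon$ for some $\varepsilon\in(0,1]$.

**Assumption 3.3.** For almost every $y$, the true posterior $\pi_y$ satisfies $\mathrm{PI}(C_P,0)$.

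**Assumption 3.4.** For some $r\in(2,4]$ and $G\ge C_P^{-1/2}$, at least one of the following holds.

- **(a)** $\mathbb E|b_y(x)|^r\le G^r$ when $x\sim q$ and $y\sim p(\cdot|x)$.
- **(b)** The prior $p$ is positive and locally Lipschitz, and $\mathbb E\big[|b_y(x)|^r+|\nabla\log\pi_y(x)|^r\big]\le G^r$ when $x\sim p$ and $y\sim p(\cdot|x)$.

Condition (a) involves only the flow and the forward model. Condition (b) puts no restriction on the flow beyond an average over the data. No functional inequality is assumed for the *learned* posterior. In case (a), the next lemma supplies the one we need.

**Lemma 3.5.** Let $\pi$ satisfy $\mathrm{PI}(C_P,0)$. Let $\rho$ be a positive, locally Lipschitz probability density with $\rho(|\nabla\log\rho|^r)\le G^r$. For $0<t\le C_P$, the density $\rho$ satisfies $\mathrm{PI}(CC_P,\zeta)$ with

$$\zeta=C\,\frac{C_P}{t}\Big(d_H^2(\pi,\rho)+(tG^2)^{r/2}\Big).$$

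*Proof.* See Appendix A.4. ∎

**Theorem 3.6.** Under Assumptions 3.2–3.4, for all $\delta>0$ and $n\ge1$,

$$\mathbb E_y\,\Delta_n(R_y,\pi_y)\lesssim\mathcal E:=e^{-cn\delta/C_P}+n(\delta G^2)^{r/2}+n\delta G^2\varepsilon^{1-2/r}. \tag{3.2}$$

In particular, if the initial laws satisfy $\mu_y\le M\pi_y$, then

$$\mathbb E_y\,\mathrm{TV}(\mu_yR_y^n,\pi_y)\lesssim\sqrt{M\mathcal E}.$$

*Proof.* See Appendix A.5. ∎

The three terms of $\mathcal E$ are the mixing, discretization and training errors.

**Corollary 3.7.** Under the same assumptions, let $\kappa=C_PG^2$, $\mu_y\le M\pi_y$ and $\tau\in(0,1)$. There is $K=K(r,M,\tau)$ with the following property. If $\varepsilon\le K^{-1}\kappa^{-r/(r-2)}$, then NF-ULA has mean total variation error at most $\tau$ after $n\le K\kappa^{r/(r-2)}$ steps. The parameters $\delta$ and $n$ depend only on $C_P,G,r,M,\tau$.

*Proof.* Take $\delta=\theta C_P\kappa^{-r/(r-2)}$ with $\theta\le1$, and $n=\lceil tC_P/\delta\rceil$. Then

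$$\mathcal E\le e^{-ct}+(t+1)\big(\theta^{r/2-1}+K^{-(1-2/r)}\big).$$

Choose $t$ large, then $\theta$ small, then $K$ large. ∎

**Remark.** Suppose the term $\lambda^{-1}(\Pi_{\mathcal K}x-x)$ of [4] is added to the drift, where $\Pi_{\mathcal K}$ projects onto a closed convex set. It can be treated as part of $b-s$ in Theorem 3.1. Then (3.2) holds with the extra term $n\delta\lambda^{-2}\,\mathbb E\,\mathrm{dist}(x,\mathcal K)^2$, where $x\sim q$ in case (a) and $x\sim p$ in case (b).

### 3.4. Sharpness

Take $d=1$ and a likelihood that does not depend on $x$, so that $\pi_y=p$. Let $\mathcal C_r(\kappa,\varepsilon)$ be the set of pairs $(p,q)$ that satisfy Assumptions 3.2 and 3.3 and *both* parts of Assumption 3.4, with $C_P=1$ and $G^2=\kappa$. Each such $q$ is a flow, by monotone transport.

We say that $(\delta,n)$ is *$\tau$-accurate* on a set of pairs if $\mathrm{TV}(\mu R^n,p)\le\tau$ for every pair in the set and every initial law $\mu\le2p$.

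**Theorem 3.8.** For each $r\in(2,4]$ there are $\tau_r,c_r,C_r>0$ such that the following holds for $\kappa\ge C_r$.

1. Suppose $(\delta,n)$ is $\tau_r$-accurate on the pairs in $\mathcal C_r(\kappa,\varepsilon)$ for which $q=p$ and $p$ is log-concave. Then
$$\delta\le C_r\kappa^{-r/(r-2)}\qquad\text{and}\qquad n\ge c_r\kappa^{r/(r-2)}.$$
2. Let $\varepsilon=\Lambda\kappa^{-r/(r-2)}\le1$ with $\Lambda\ge C_r$. If $(\delta,n)$ is $\tau_r$-accurate on $\mathcal C_r(\kappa,\varepsilon)$, then
$$n\ge\exp\big(c_r\Lambda^{(r-2)/(3r-2)}\big).$$

*Proof.* See Appendix A.6. ∎

So neither exponent in Corollary 3.7 can be improved. If the loss exceeds the threshold by any power of $\kappa$, the worst-case iteration count is no longer polynomial.

The $L^2$ norm of the score is at most its $L^r$ norm, and $r/(r-2)\to\infty$ as $r\downarrow2$. Hence part 1 also rules out a bound polynomial in $1/\tau$ and $C_P\,p(|\nabla\log p|^2)$. In this sense a moment bound on the score yields polynomial guarantees exactly when its order exceeds two.

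### 3.5. Starting from a sample of the flow

Let $y=Ax+\sigma\xi$. Let $S\ge1$ bound the total signal-to-noise ratio, in the sense that $\mathbb E_p|A(x-\bar x)|^4\le S^2\sigma^4$ for some $\bar x\in\mathbb R^d$.

**Theorem 3.9.** Suppose that Assumptions 3.2–3.4 hold, with the same $C_P$, $G$ and $r$, for each noise variance $\sigma^2J/j$, $1\le j\le J$. Let $\hat\pi_y$ be the law of the output of Algorithm 2.1 given $y$. Then

$$\mathbb E_y\,\mathrm{TV}(\hat\pi_y,\pi_y)\lesssim \frac{S^2}{J}+J\sqrt{\mathcal E}.$$

**Corollary 3.10.** Let $p\propto e^{-U_0-U_1}$, where $U_0:\mathbb R^d\to(-\infty,\infty]$ is $m_0$-strongly convex and $U_1$ is bounded and measurable. Let Assumption 3.2 hold, and set

$$\kappa=1+\frac{e^{\operatorname{osc}U_1}}{m_0}\Big(\|\nabla\log q\|_{L^4(q)}+\frac{2\|A\|_F}{\sigma}\Big)^2,\qquad \ell=\log\frac{2S}{\tau},$$

where $\tau\in(0,1)$. If $\varepsilon\le c\,\tau^8S^{-8}\kappa^{-2}\ell^{-2}$, then Algorithm 2.1 with suitable parameters has mean total variation error at most $\tau$. It uses $O(\kappa^2S^6\tau^{-5}\ell^2)$ gradient evaluations.

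*Proofs.* See Appendix A.7. ∎

Unlike [23], this needs neither a smooth prior nor an accurate score. It needs an accurate density, which is the quantity a flow is trained for.

## 4. Examples in Bayesian Imaging

### 4.1. Coupling flows with Gaussian or Poisson noise

**Proposition 4.1.** Let $q$ be a coupling flow whose layers (2.1) have Lipschitz $\eta_j$ and $\log\varphi_j$, with $\varphi_j$ bounded above. Let the data be $y=Ax+\sigma\xi$, or independent counts $y_i\sim\mathrm{Poisson}(N_0e^{-(Ax)_i})$. Then Assumption 3.4 holds with $r=4$ and some finite $G$:

- in form (a), if the $\varphi_j$ are also bounded away from zero;
- in form (b), if $p$ is a compactly supported law convolved with a nondegenerate Gaussian.

*Proof.* See Appendix A.8. ∎

The first case includes additive and clamped affine couplings with ReLU networks. The second also includes sigmoid scales. Both include the Poisson tomography model of [4]. The divergence reported there for sigmoid scales was observed with a hand-tuned step size and without a warm start, so it does not conflict with Theorem 3.6.

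### 4.2. The score error may diverge

Let $p$ be standard Gaussian, let $y=Ax+\sigma\xi$, and let

$$q_\varepsilon\propto p\,\exp\big(\sqrt\varepsilon\,\sin(\varepsilon^{-5/8}x_1)\big).$$

Hoeffding's lemma gives $\mathrm{KL}(p\|q_\varepsilon)\le\varepsilon/2$. The $L^2(p)$ score error is of order $\varepsilon^{-1/8}$, so bounds based on score accuracy say nothing as $\varepsilon\to0$. For $r=4$, however, $G^2\sqrt\varepsilon=O(\varepsilon^{1/4})$. The bound (3.2) therefore tends to zero for suitable $\delta$ and $n$.

## 5. Conclusion and Outlook

When the true posteriors satisfy a Poincaré inequality, the training loss and one moment of the drift control the error of warm-started NF-ULA, with optimal exponents in $\kappa$ for $2<r\le4$.

The results have several limits. The loss $\varepsilon$ is measured in total nats, not nats per pixel, so the threshold is demanding for present image models. The bound (3.2) grows with $n$. Some growth is unavoidable, by the example in Appendix A.6, and ULA with a superlinear drift can even be transient [19]. The lower bounds concern constant-step NF-ULA with parameters chosen for the whole class, and they use one-dimensional flows rather than coupling networks. We have not determined the optimal dependence on $\tau$ and $S$, or the optimal exponents for $r>4$.

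## Appendix A. Proofs

### A.1. The corrected density

Appendices A.1–A.3 use the setting of Theorem 3.1. After dividing space by $\sqrt\delta$ we may take $\delta=1$. Then $G$ becomes $g=\sqrt\delta\,G$, the constant $P$ is replaced by $P/\delta$, and $\beta=g^r+\rho(|b-s|^2)$ is unchanged.

Since $\Delta_n\le1$, we may assume $n\beta\le1$ and $n\ge P$. As $Pg^2\ge1$ and $r\le4$, this gives

$$g\le1,\qquad P\ge1,\qquad g^2\le g^{r-2}\le n\beta. \tag{A.1}$$

Let $Z$ be standard Gaussian. Put

$$K_tf(x)=\mathbb Ef(x+\sqrt{2t}Z),\qquad H=K_{1/2},\qquad Bf(x)=f(x+b(x)).$$

Then $R=BH^2$. For bounded measurable $f$ and bounded vector fields $F$,

$$|\nabla Hf|^2\le H(f^2)-(Hf)^2,\qquad |HF(x+a)-HF(x)|^2\le(e^{|a|^2}-1)\,H(|F|^2)(x). \tag{A.2}$$

Both follow from Cauchy–Schwarz. The first uses $\nabla Hf(x)=\mathrm{Cov}(f(x+Z),Z)$. The second uses the Gaussian likelihood ratio.

Let $v=\rho^{1/r}$, and let $\|\cdot\|_r$ denote the Lebesgue norm. Then $\|v\|_r=1$ and $r\|\nabla v\|_r=\|vs\|_r\le g$. Since $\mathbb E|Z\cdot a|^r\lesssim|a|^r$, integration along segments gives

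$$\mathbb E\int|v(x+\sqrt{2t}Z)-v(x)|^r\,dx\lesssim g^r\qquad(0\le t\le1). \tag{A.3}$$

**Lemma A.1.** There is a real $V\in W^{1,r}(\mathbb R^d)$ such that

$$\|V-v\|_r+\|\nabla V\|_r\lesssim g,\qquad \int_0^1K_t\nabla V\,dt=H\nabla v.$$

*Proof.* We use Cowling's multiplier theorem [7]. Let $e^{-t\mathcal L}$ be a symmetric contraction semigroup on a $\sigma$-finite measure space. Let $\phi$ be bounded and holomorphic on $\{|\arg z|<\psi\}$, with $\psi\le\pi/2$. Then $\phi(\mathcal L)$ is bounded on $L^k$ whenever $|1/k-1/2|<\psi/\pi$.

Apply this with $k=4$ and $\psi=\pi/3$ to the heat semigroup on the disjoint union of all the spaces $\mathbb R^d$. The resulting bound is independent of $d$. Interpolation with $L^2$ gives a uniform bound on $L^r$ for $2\le r\le4$. By the Marcinkiewicz–Zygmund theorem, the same bound holds for Euclidean vector-valued functions.

The functions

$$m(z)=\frac{ze^{-z/2}}{1-e^{-z}},\qquad m_1(z)=\frac{m(z)-1}{1-e^{-z}}$$

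are bounded and holomorphic on this sector. Let $V=m(-\Delta)v$. Then $\nabla V=m(-\Delta)\nabla v$ and $V-v=m_1(-\Delta)(v-K_1v)$. The norm bounds follow, the second by (A.3). The identity follows from $m(z)\int_0^1e^{-tz}dt=e^{-z/2}$. ∎

Set $\nu=|V|^r$, which we do not normalize. Let $\omega$ be any of $\nu$, $H\nu$ and $H\rho$, and put $\theta=|\omega^{1/r}-v|$. Then $\|\theta\|_r\lesssim g$. For example, Minkowski's inequality gives

$$|(H\nu)^{1/r}(x)-v(x)|^r\le\mathbb E|V(x+Z)-v(x)|^r,$$

and Lemma A.1 and (A.3) apply. It follows that

$$|\omega-\rho|\lesssim\theta v^{r-1}+\theta^r,\qquad\|\omega-\rho\|_1\lesssim g. \tag{A.4}$$

Also $\omega\le8(\rho+\theta^r)$ and $\rho\le8(\omega+\theta^r)$. Hence

$$\omega(f)\lesssim\rho(f)+\beta\quad\text{and}\quad\rho(f)\lesssim\omega(f)+\beta\qquad(0\le f\le1). \tag{A.5}$$

We need one more estimate, valid on any measure space. Let $\theta,\theta',u\ge0$ with $\|\theta\|_r,\|\theta'\|_r\lesssim g$. Let $0\le\gamma\le1$ and $X=\int u^r\gamma^2$. Hölder's inequality and $r/(r-2)\ge2$ give

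$$\int\theta\,\theta'\,u^{r-2}\gamma\lesssim g^2X^{1-2/r}\le\beta+\sqrt{\beta X}. \tag{A.6}$$

The last step uses $g^r\le\beta$ and $1-2/r\le1/2$.

### A.2. Approximate invariance

Put $Q=HBH$ and $D(h)=\rho(|\nabla h|^2)$.

**Lemma A.2.** If $h\in C^1$, $|h|\le1$ and $|\nabla h|\le1$, then

$$|\nu(Qh)-\nu(h)|\lesssim \mathfrak e:=\beta+\sqrt{\beta D(h)}.$$

*Proof.* Let $w=BHh-Hh$. Since $H$ is symmetric,

$$\nu(Qh)-\nu(h)=(H\nu)(w)+\nu(K_1h-h).$$

Let $I=\int\nabla\rho\cdot H\nabla h$. We show that the first term is $I+O(\mathfrak e)$ and the second is $-I+O(\mathfrak e)$.

*The drift term.* Let $\gamma=(H|\nabla h|^2)^{1/2}\le1$. By (A.5),

$$\rho(\gamma^2)=(H\rho)(|\nabla h|^2)\lesssim D(h)+\beta.$$

Let $\Omega=\{|s|\le1,\ |b-s|\le1\}$. Markov's inequality gives $\rho\big((1+|s|)\mathbf 1_{\Omega^c}\big)\lesssim\beta$.

By (A.2), for $|a|\le2$,

$$|H\nabla h(x+a)|\lesssim\gamma(x),\qquad|H\nabla h(x+a)-H\nabla h(x)|\lesssim|a|\gamma(x).$$

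For $x\in\Omega$, integrate $\nabla Hh=H\nabla h$ from $x$ to $x+s(x)$ and then to $x+b(x)$. Off $\Omega$, use $|w|\le2$. This gives

$$w=\mathbf 1_\Omega\,s\cdot H\nabla h+w',\qquad|w'|\lesssim\mathbf 1_\Omega(|s|^2+|b-s|)\gamma+\mathbf 1_{\Omega^c}. \tag{A.7}$$

The function $w'$ is bounded by a constant, and $|s|^4\le|s|^r$ on $\Omega$. So (A.5) and Cauchy–Schwarz give $(H\nu)(|w'|)\lesssim \mathfrak e$.

By (A.4) and (A.6), with $\theta=|(H\nu)^{1/r}-v|$,

$$\big|(H\nu-\rho)(\mathbf 1_\Omega\,s\cdot H\nabla h)\big|\lesssim\int\theta\,(v|s|)\,v^{r-2}\gamma+\int\theta^r\lesssim \mathfrak e.$$

Finally $\rho(\mathbf 1_\Omega\,s\cdot H\nabla h)=I+O(\beta)$. Thus $(H\nu)(w)=I+O(\mathfrak e)$.

*The noise term.* Let $\Phi(u)=|u|^{r-2}u$. Then $\nu\in W^{1,1}$ and $\nabla\nu=r\Phi(V)\nabla V$. The heat equation and integration by parts give

$$\nu(K_1h-h)=-r\int_0^1\!\!\int\Phi(V)\,\nabla V\cdot K_t\nabla h\,dx\,dt. \tag{A.8}$$

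Put $F=v^{r-1}\nabla h\in L^{r/(r-1)}$. We claim that for $U\in\{V,v\}$ and $0\le t\le1$,

$$\int\Phi(U)\,\nabla U\cdot K_t\nabla h=\int K_t\nabla U\cdot F+O(\mathfrak e). \tag{A.9}$$

Write $x'=x+\sqrt{2t}Z$. By the symmetry of $K_t$, the difference of the two integrals is

$$\mathbb E\int\big[\Phi(U(x))-\Phi(v(x'))\big]\,\nabla U(x)\cdot\nabla h(x')\,dx.$$

Let $\theta=|U(x)-v(x')|$. Its norm in $L^r(dx\otimes\mathbb P)$ is $O(g)$ by Lemma A.1 and (A.3). The bracket is $O\big(\theta\,v(x')^{r-2}+\theta^{r-1}\big)$.

For the first part, apply (A.6) with $\theta'=|\nabla U(x)|$, $u=v(x')$ and $\gamma=|\nabla h(x')|$. Translation invariance gives $X=D(h)$. The second part contributes $O(g^r)$ by Hölder's inequality. This proves (A.9).

Now use (A.9) with $U=V$, then Lemma A.1, then (A.9) with $U=v$ and $t=1/2$:

$$\nu(K_1h-h)=-r\int H\nabla v\cdot F+O(\mathfrak e)=-r\int v^{r-1}\nabla v\cdot H\nabla h+O(\mathfrak e)=-I+O(\mathfrak e).\qquad∎$$

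### A.3. Proof of Theorem 3.1

Fix $0\le f\le1$. Let $h_k=Q^kHf$ and $D_k=D(h_k)$. Then

$$R^nf=BHh_{n-1},\qquad h_n=HR^nf.$$

Each $h_k$ is smooth and takes values in $[0,1]$. By (A.2), $|\nabla h_k|\le1/2$.

*An energy inequality.* For bounded $h$, Jensen's inequality and (A.2) give

$$Q(h^2)\ge H\big((BHh)^2\big)\ge(Qh)^2+|\nabla Qh|^2.$$

Take $h=h_k-a$ with $a\in[0,1]$ and integrate against $\nu$. Lemma A.2 applies to $h^2$, and $D(h^2)\le4D_k$. Therefore

$$\nu\big((h_{k+1}-a)^2\big)+\nu(|\nabla h_{k+1}|^2)\le\nu\big((h_k-a)^2\big)+C\big(\beta+\sqrt{\beta D_k}\big).$$

By (A.5), $\nu(|\nabla h_{k+1}|^2)\ge2c_0D_{k+1}-C\beta$ for a universal $c_0>0$. Also $C\sqrt{\beta D_k}\le c_0D_k+C'\beta$. Define

$$E_k=\min_{a\in[0,1]}\nu\big((h_k-a)^2\big)+2c_0D_k.$$

We obtain

$$E_{k+1}\le E_k-c_0D_k+C\beta,\qquad E_0\lesssim1. \tag{A.10}$$

*The mean.* Summing (A.10) gives $\sum_{k<n}D_k\lesssim1+n\beta\lesssim1$. By Lemma A.2 and Cauchy–Schwarz,

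$$|\nu(h_n)-\nu(h_0)|\lesssim n\beta+\sqrt{n\beta}\lesssim\sqrt{n\beta}.$$

By (A.4), $\nu(h_n)=(H\nu)(R^nf)=\rho(R^nf)+O(g)$, and likewise $\nu(h_0)=\rho(f)+O(g)$. With (A.1),

$$|\rho(R^nf)-\rho(f)|^2\lesssim n\beta. \tag{A.11}$$

*The variance.* By (A.5), $\mathrm{PI}(P,\zeta)$ and $P\ge1$, we have $E_k\lesssim PD_k+\zeta+\beta$. Then (A.10) gives

$$E_{k+1}\le(1-c/P)E_k+C\beta+C\zeta/P.$$

Hence $E_{n-1}\lesssim e^{-cn/P}+n\beta+\zeta$.

Let $h=h_{n-1}$, and let $a$ attain the minimum in $E_{n-1}$. Then $R^nf-a=w+H(h-a)$, with $w$ as in Lemma A.2. By (A.7), $|w|\lesssim\gamma+\mathbf 1_{\Omega^c}$, so $\rho(w^2)\lesssim D_{n-1}+\beta$. By Jensen's inequality and two uses of (A.5),

$$\rho\big((H(h-a))^2\big)\le(H\rho)\big((h-a)^2\big)\lesssim\nu\big((h-a)^2\big)+\beta.$$

Thus $\mathrm{Var}_\rho(R^nf)\lesssim E_{n-1}+\beta$. Together with (A.11), this proves the theorem. ∎

### A.4. Proof of Lemma 3.5

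Let $h\in C^1$ be Lipschitz with $|h|\le1$. Put $v=\rho^{1/r}$, $x_u=x+u\sqrt tZ$, and

$$\Gamma(x)=\mathbb E\,(h(x_1)-h(x))^2\le4,\qquad\theta(x,Z)=\sqrt t\int_0^1|Z\cdot\nabla v(x_u)|\,du.$$

Then $\mathbb E\int\theta^r\,dx\lesssim(tG^2)^{r/2}$.

For almost every $(x,Z)$ we have $|v(x_u)-v(x)|\le\theta$ for all $u\in[0,1]$. If $\theta\le v(x)/2$, then $\rho(x)\le16\rho(x_u)$, and so

$$\rho(x)(h(x_1)-h(x))^2\le16\,t\int_0^1\rho(x_u)\,|Z\cdot\nabla h(x_u)|^2\,du.$$

Otherwise $\rho(x)\le16\,\theta^r$. Integrating over $x$ and $Z$ gives

$$\rho(\Gamma)\lesssim t\,\rho(|\nabla h|^2)+(tG^2)^{r/2}. \tag{A.12}$$

Let $\tilde h(x)=\mathbb Eh(x_1)$. Then $|\tilde h-h|^2\le\Gamma$. The first inequality in (A.2), rescaled, gives $t|\nabla\tilde h|^2\le\Gamma$. We also have

$$\rho\le2\pi+2(\sqrt\pi-\sqrt\rho)^2,\qquad\pi\le2\rho+2(\sqrt\pi-\sqrt\rho)^2. \tag{A.13}$$

Using these bounds, the Poincaré inequality for $\pi$, and $t\le C_P$,

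$$\mathrm{Var}_\rho(h)\lesssim\rho(\Gamma)+\mathrm{Var}_\pi(\tilde h)+d_H^2(\pi,\rho)\lesssim\frac{C_P}{t}\big(\rho(\Gamma)+d_H^2(\pi,\rho)\big).$$

Now insert (A.12). ∎

### A.5. Proof of Theorem 3.6

We may assume $n\delta\ge C_P$, since otherwise $\mathcal E\gtrsim1$. Then $n\delta G^2\ge1$, so $\varepsilon\le\mathcal E$. By (A.13) and $\mathrm{TV}\le d_H$, any probability densities $\pi,\rho$ satisfy

$$\Delta_n(R,\pi)\lesssim\Delta_n(R,\rho)+d_H^2(\pi,\rho). \tag{A.14}$$

In each case we apply Theorem 3.1 to a suitable density $\rho_y$.

*Case (a).* Let $\rho_y\propto p(y|\cdot)\,q$, whose score is $b_y$. Let $p_Y$ and $q_Y$ be the densities of $y$ under the priors $p$ and $q$. The chain rule gives

$$\mathrm{KL}(p_Y\|q_Y)+\mathbb E_y\mathrm{KL}(\pi_y\|\rho_y)=\mathrm{KL}(p\|q)\le\varepsilon.$$

Let $\mathcal Y=\{p_Y\le4q_Y\}$. Outside $\mathcal Y$ we have $p_Y\le4(\sqrt{p_Y}-\sqrt{q_Y})^2$, so $p_Y(\mathcal Y^c)\le4\varepsilon$. Put $G_y^r=G^r+\rho_y(|b_y|^r)$. By (a), $\mathbb E_y[\mathbf 1_{\mathcal Y}G_y^r]\le5G^r$.

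Apply Lemma 3.5 with moment bound $G_y$ and $t=\varepsilon^{2/r}/G^2\le C_P$. It gives $\mathrm{PI}(CC_P,\zeta_y)$ for $\rho_y$, with

$$\mathbb E_y[\mathbf 1_{\mathcal Y}\zeta_y]\lesssim C_P\,\varepsilon/t\le n\delta G^2\varepsilon^{1-2/r}.$$

On $\mathcal Y$, use Theorem 3.1 with $\beta=(\delta G_y^2)^{r/2}$, followed by (A.14). Off $\mathcal Y$, use $\Delta_n\le1$. Taking expectations gives (3.2).

*Case (b).* Let $u=\log(q/p)$, and let $\bar u$ be its truncation to $[-1,1]$. Since $e^u-1-u\ge\bar u^2/e$,

$$p(\bar u^2)\le e\cdot p(e^u-1-u)=e\cdot\mathrm{KL}(p\|q).$$

So $\varepsilon_y:=\pi_y(\bar u^2)$ satisfies $\mathbb E_y\varepsilon_y\lesssim\varepsilon$.

Let $\rho_y\propto\pi_ye^{\bar u}$. Then $\rho_y\le e^2\pi_y$, and $\rho_y$ satisfies $\mathrm{PI}(e^2C_P,0)$ by the bounded perturbation principle [1]. Moreover $|\rho_y/\pi_y-1|\lesssim|\bar u|+\pi_y(|\bar u|)$, so $d_H^2(\pi_y,\rho_y)\lesssim\varepsilon_y$.

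Almost everywhere, the score $s_y$ of $\rho_y$ equals $b_y$ on $\{|u|<1\}$ and $\nabla\log\pi_y$ on $\{|u|\ge1\}$. The latter set has $\pi_y$-mass at most $\varepsilon_y$. Put

$$G_y^r=G^r+\pi_y\big(|b_y|^r+|\nabla\log\pi_y|^r\big),$$

so that $\mathbb E_yG_y^r\le2G^r$. Then $\rho_y(|s_y|^r)\lesssim G_y^r$, and Hölder's inequality gives

$$\rho_y(|b_y-s_y|^2)\lesssim G_y^2\,\varepsilon_y^{1-2/r},\qquad\mathbb E_y\big[G_y^2\,\varepsilon_y^{1-2/r}\big]\lesssim G^2\varepsilon^{1-2/r}.$$

Theorem 3.1 and (A.14) now give (3.2).

The total variation bound follows from (3.1) and Jensen's inequality. ∎

### A.6. Proof of Theorem 3.8

In this proof, constants may depend on $r$. Put $a=r/2$, so that $1<a<r-1$. Assume that $(\delta,n)$ is $\tau_r$-accurate, where $\tau_r<1/4$ will be chosen small.

**Step 1: two easy constraints.** Take $p=q=e^{-2|x|}$, which has Poincaré constant $1$, and $\mu=2p\mathbf 1_{\{x>0\}}$. The drift is bounded by $2$, so $X_n\ge X_0-2n\delta+\sqrt{2n\delta}\,Z$ for a standard Gaussian $Z$. If $n\delta$ is small, then $\mathbb P(X_n>0)\ge3/4$. Hence $n\delta\ge t_0$ for a constant $t_0>0$.

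Next take $p=q\propto e^{-\sqrt\kappa|x|/2}$. As $\kappa\to\infty$ it concentrates on $[-\kappa^{-1/4},\kappa^{-1/4}]$, whereas $X_n$ has density at most $(4\pi\delta)^{-1/2}$. By taking $C_r$ large, we may therefore assume that $\delta$ is below any prescribed constant.

**Step 2: a log-concave target that ejects the chain.** Work in units in which the step size is $1$. For large $L$ and $0<\eta\le1/2$, let

$$p(x)\propto e^{-x/L}\begin{cases}\eta^re^{r(x-\eta)/\eta},&x\le\eta,\\ x^r,&\eta<x\le1,\\ x^a,&x>1.\end{cases}$$

On these three intervals the score $s$ equals $-1/L$ plus $r/\eta$, $r/x$ and $a/x$, respectively. It is nonincreasing, so $p$ is log-concave. The normalizing constant is of order $L^{a+1}$. Since $a-r<-1$, we have, uniformly in $\eta$,

$$p(|s|^r)\lesssim L^{-(a+1)},\qquad p(x^2)\lesssim L^2. \tag{A.15}$$

A log-concave law on $\mathbb R$ has Poincaré constant at most $12$ times its variance [3]. So the Poincaré constant of $p$ is $O(L^2)$.

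*Claim.* There are constants $C_1,c_1>0$ such that, for all large $L$ and all $n\ge C_1L^{a+1}$, some $\eta$ gives $\mathrm{TV}(pR^n,p)\ge c_1$.

To prove this, let $u_1(x)=2-x^{1-a}-x^{-a}$ for $x\ge1$, and $u_1(x)=0$ for $x<1$. Let $x_0$ be a large constant. For $x\ge x_0$, expand $u_1$ on the event that the increment has size at most $x/2$. The complementary event has probability $O(e^{-cx^2})$. We get

$$Ru_1-u_1=su_1'+\Big(1+\frac{s^2}{2}\Big)u_1''+\Big(s+\frac{s^3}{6}\Big)u_1'''+O(x^{-a-3}).$$

Here $s=a/x-1/L$, $u_1''\le0$ and $u_1'''=O(x^{-a-2})$. A direct computation gives $(a/x)u_1'+u_1''=-ax^{-a-2}$. For large $x_0$ and $L$, this negative term absorbs the third-order term and the remainder. So

$$Ru_1-u_1\le-u_1'/L\le-(a-1)x^{-a}/L\qquad(x\ge x_0).$$

The function $u_2=\max(x,0)$ satisfies $Ru_2-u_2\le(a+1)/x-1/L$ on the same range. Let $u=C_0L^au_1+u_2\ge0$, with $C_0$ a large constant. Treating $x\le2(a+1)L$ and $x>2(a+1)L$ separately, we find

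$$Ru-u\le-\frac1{2L}\qquad(x\ge x_0).$$

Let $k_*$ be the first time that $X_k<x_0$. Optional stopping gives $\mathbb E_xk_*\le2Lu(x)$. Under $p$, the start lies in $[x_0,CL]$ with probability at least $1/2$. Markov's inequality then gives, for a large constant $C_1$,

$$\mathbb P\big(1\le k_*\le C_1L^{a+1}-2\big)\ge1/4.$$

A step from $x\ge x_0$ is Gaussian with variance $2$ and mean at least $x_0-1$. Conditioned on landing below $x_0$, it lands in $[1,x_0)$ with probability at least $1/2$. Indeed, this probability increases with the mean, and $x_0$ is large. From $[1,x_0)$ the next step lands in $[-1,0]$ with probability bounded below. So, with probability at least $2c_1$, the chain visits $[-1,0]$ before time $n$. The constant $c_1>0$ does not depend on $L$ or $\eta$.

On $[-1,0]$ the drift is $r/\eta-1/L$, and everywhere it is at least $-1$. After the first such visit, $X_n$ is therefore at least $r/\eta-2-n$ plus a centred Gaussian of variance at most $2n$. Let $\eta\to0$ with $n$ and $L$ fixed. Then $\liminf\mathbb P(X_n>\eta^{-1/2})\ge2c_1$, while $p((\eta^{-1/2},\infty))\to0$ by (A.15). This proves the claim.

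**Step 3: proof of part 1.** Choose $L$ by $C_1L^{a+1}=t_0/\delta\le n$, and multiply space by $\sqrt\delta$. Since $\delta$ is small, $L$ is large. The Poincaré constant becomes $O(\delta L^2)=O(\delta^{(a-1)/(a+1)})$, which is at most $1$. The $r$-th moment of the score becomes $O(\delta^{1-r/2})$.

If $\delta\ge C\kappa^{-r/(r-2)}$ for a large constant $C$, the pair $(p,p)$ therefore belongs to the class. Choosing $\tau_r<c_1$ makes this contradict the claim. Hence

$$\delta\lesssim\kappa^{-r/(r-2)},\qquad n\ge t_0/\delta\gtrsim\kappa^{r/(r-2)}.$$

**Step 4: proof of part 2.** For small $w>0$ and large $N$, let

$$p\propto(|x|+w)^ae^{-|x|},\qquad q\propto p\,\exp\big(-N(1-|x|/w)_+\big).$$

Then $p([-w,w])\lesssim w^{a+1}$. Hence $q\le2p$ and $\mathrm{KL}(p\|q)\lesssim Nw^{a+1}$. The $r$-th moments of both scores, under $p$ or $q$, are $O(N^rw^{a+1-r})$.

By Muckenhoupt's criterion [1, Section 4.5], the Poincaré constant of an even density is at most $4\sup_{x>0}p([x,\infty))\int_0^x p^{-1}$. Here this is at most $P:=Cw^{1-a}$. After dividing space by $\sqrt P$, the Poincaré constant is at most $1$, and both moment conditions hold with

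$$G^2=C_2N^2w^{-(a+1)(r-2)/r}.$$

Choose $w$ so that $G^2=\kappa$, that is, $w^{a+1}=(C_2N^2/\kappa)^{r/(r-2)}$. Take $N=c_2\Lambda^{(r-2)/(3r-2)}$, with $c_2$ small enough that both $\mathrm{KL}(p\|q)$ and $Nw^{a+1}$ are at most $\varepsilon\le1$. For large $\Lambda$, $N$ is large and $w$ is small. The rescaled pair then lies in $\mathcal C_r(\kappa,\varepsilon)$.

Return to the unscaled variable, in which the step is $\delta'=P\delta$. By part 1 and $r\le4$,

$$\delta'\lesssim w^2N^{-2r/(r-2)}\le w^2N^{-4}.$$

Put $\lambda=N/(2w)$. For large $N$ we have $(\lambda^2+\lambda)\delta'\le1$. The drift $b=(\log q)'$ is at least $\lambda$ on $(0,w)$ and at least $-1$ on $(w,\infty)$. For $\phi(x)=e^{-\lambda x}$,

$$R\phi=\phi\cdot\exp(-\lambda\delta'b+\lambda^2\delta').$$

Thus $R\phi\le\phi$ on $(0,w)$ and $R\phi\le e^{1-N/2}$ on $(w,\infty)$.

Start from $\mu=2p\mathbf 1_{\{x>0\}}$, for which $\mu(\phi)\lesssim1/\lambda$, and stop on leaving $(0,\infty)$. Then

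$$\mathbb P\Big(\min_{k\le n}X_k\le0\Big)\le C/\lambda+ne^{1-N/2}.$$

If $n\le e^{N/4}$, this is at most $1/4$, and so $\mathrm{TV}(\mu R^n,p)\ge1/4>\tau_r$. Therefore $n>e^{N/4}$. ∎

### A.7. Proofs of Theorem 3.9 and Corollary 3.10

Given $x$, the process $(Y_t-tAx)/\sigma$ is a standard Brownian motion on $[0,1]$. So $y_j$ is an observation of $Ax$ with noise variance $\sigma^2J/j$. It is a sufficient statistic for $x$ among $y_1,\dots,y_j$, and $y_J=y$.

Let $\pi_j$ be the true posterior given $y_j$, with $\pi_0=p$. Let $R_j$ be the kernel of stage $j$. Markov kernels contract total variation. Hence (3.1) with $M=e$, and convexity of total variation, give

$$\mathbb E_y\mathrm{TV}(\hat\pi_y,\pi_y)\le\mathrm{TV}(q,p)+\sum_{j=1}^J\mathbb E\Big[\int(\pi_{j-1}-e\pi_j)_++\sqrt{e\,\Delta_n(R_j,\pi_j)}\Big].$$

We have $\mathrm{TV}(q,p)\le\sqrt\varepsilon\lesssim\sqrt{\mathcal E}$. By Theorem 3.6, the square roots contribute $O(J\sqrt{\mathcal E})$ in total.

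For the remaining terms, condition on $y_1,\dots,y_{j-1}$. Given $x$, the increment $z=Y_{j/J}-Y_{(j-1)/J}$ has density $l_x=\mathcal N(Ax/J,\sigma^2I/J)$. Let $\bar l=\int l_x\,\pi_{j-1}(dx)$. Bayes' formula reads $\pi_j(x')=\pi_{j-1}(x')\,l_{x'}(z)/\bar l(z)$. So the conditional expectation of $\int(\pi_{j-1}-e\pi_j)_+$ is

$$\iint(\bar l-e\,l_{x'})_+\,dz\,\pi_{j-1}(dx')\le\iiint(l_x-e\,l_{x'})_+\,dz\,\pi_{j-1}(dx)\,\pi_{j-1}(dx').$$

Put $u=|A(x-x')|/(\sigma\sqrt J)$. The integral over $z$ is at most $\mathbb P(uZ+u^2/2>1)\le48u^4$, where $Z$ is a scalar standard Gaussian. After averaging over the conditioning, $x$ and $x'$ each have law $p$. Hence $\mathbb Eu^4\le16S^2/J^2$. Summing over $j$ proves Theorem 3.9.

For the corollary, each $\pi_j$ is an $m_0$-strongly log-concave density multiplied by $e^{-U_1}$ and renormalized. It therefore has Poincaré constant at most $C_P=e^{\operatorname{osc}U_1}/m_0$ [1].

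When $x\sim q$ and $y_j$ is generated from $x$, the likelihood gradient at $x$ has the law of $\sqrt{j/J}\,A^\top\xi/\sigma$. Its $L^4$ norm is at most $2\|A\|_F/\sigma$. So Assumption 3.4(a) holds at every stage with $r=4$ and $G^2=\kappa/C_P$.

Take $J=\lceil CS^2/\tau\rceil$ and $n\delta=C'C_P\ell$. Then

$$\mathcal E=e^{-cC'\ell}+(C'\kappa\ell)^2/n+C'\kappa\ell\sqrt\varepsilon .$$

Choose $C'$ large and then $n=\lceil C''\kappa^2\ell^2J^2/\tau^2\rceil$ with $C''$ large. Under the stated condition on $\varepsilon$, the quantity $\mathcal E$ is a small multiple of $\tau^2/J^2$. The total cost is $Jn=O(\kappa^2S^6\tau^{-5}\ell^2)$. ∎

### A.8. Proof of Proposition 4.1

Here constants may depend on the flow and the model. Each $\varphi_j$ is Lipschitz, because it is bounded and $\log\varphi_j$ is Lipschitz. So each layer has linear growth, and Lipschitz constant $O(1+t)$ on the ball of radius $t$.

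Up to a constant, $\log q$ is $-|T^{-1}x|^2/2$ plus a sum of the functions $\log\varphi_j$ evaluated at intermediate layers. Hence $\log q$ is locally Lipschitz and $|\nabla\log q|$ grows at most polynomially.

The likelihood gradient at the true $x$ is $A^\top\xi/\sigma$ in the Gaussian model. In the Poisson model it is $A^\top(\mathbb E[y|x]-y)$. In both cases $\mathbb E\big[|b_y(x)|^4\,\big|\,x\big]\le Ce^{C|x|}$.

If the $\varphi_j$ are bounded away from zero, induction on $j$ shows that each inverse layer has linear growth. Then $T$ has linear growth, so $q$ has all exponential moments. This gives (a).

If $p$ is a compactly supported law convolved with a nondegenerate Gaussian, it is smooth and positive, has all exponential moments, and satisfies $|\nabla\log p(x)|\le C(1+|x|)$. This gives (b). ∎
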